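# VC Dimension and Sampling Complexity of Sparse Polynomials Beyond $3t$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the VC dimension of the $t$-sparse univariate real polynomials is at least $\lfloor (7t-1)/2\rfloor$. This improves the lower bound $3t$ of Karpinski and Werther for every $t\ge 3$ and removes, up to rounding, half of the gap to their upper bound $4t-1$.

## 1 Introduction

A real polynomial in one variable is $t$-sparse if it has at most $t$ non-zero coefficients. Karpinski and Werther ([KW 91], [KW 93]) showed that the VC dimension of the class $\mathcal P_t$ of these polynomials lies between $3t$ and $4t-1$, although their degree is unrestricted. They asked for the exact value. To our knowledge, neither bound has been improved since.

We prove that

$$\operatorname{VCdim}(\mathcal P_t)\ \ge\ \Big\lfloor \frac{7t-1}{2}\Big\rfloor\ =\ 3t+\Big\lfloor \frac{t-1}{2}\Big\rfloor .$$

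Thus $3t$ is not the answer, even asymptotically, and the gap between the known bounds drops from $t-1$ to $\lfloor t/2\rfloor$. The bound carries over to integer coefficients and to the metric VC dimension, and it raises the lower bound on the sample size for pac learning. We do not improve the upper bound.

The bound $3t$ is obtained by letting each monomial take care of three points of its own. In our construction the monomials act together, and two observations make this profitable.

The first observation concerns parity. Order some points by $|x|$, and suppose that they lie alternately on the positive and the negative axis. An even polynomial needs a crossing between two consecutive points when their labels differ. An odd polynomial needs one when their labels agree. Hence one of the two parities needs crossings in at most half of the gaps.

The second observation is that a single point set can let both parities use all their $2t$ parameters, the coefficients as well as the exponents. We use two clusters of points. The first lies on the graph of an even function and the second on the graph of an odd function, and each function has a zero of high order at the other cluster. Perturbations of these two functions satisfy most labelings. The remaining labelings need only few even crossings in the first cluster and few odd crossings in the second. They are satisfied by about $t/2$ terms of each parity.

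## 2 Previous Work

This section collects the known results that we use or compare with.

### 2.1 The VC Dimension and the Sample Size

A class $\mathcal C$ of subsets of $X$ *shatters* a finite set $S\subseteq X$ if every subset of $S$ equals $c\cap S$ for some $c\in\mathcal C$. The VC dimension of $\mathcal C$ is the supremum of the sizes of the shattered sets. It governs the number of examples needed in Valiant's pac model ([Val 84], [BEHW 89]). In that model, an $(\epsilon,\delta)$-learning function must reach error at most $\epsilon$ with probability at least $1-\delta$, for every target in $\mathcal C$ and every distribution on $X$.

**Theorem 1** [EHKV 89] If $\mathcal C$ has VC dimension $d\ge2$, and $0<\epsilon\le 1/8$, $0<\delta\le 1/100$, then every $(\epsilon,\delta)$-learning function for $\mathcal C$ needs at least $(d-1)/(32\epsilon)$ examples.

### 2.2 Sparse Polynomials

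As in [KW 91], $\operatorname{VCdim}(\mathcal P_t)$ is the VC dimension of the sets $\{(x,y)\in\mathbf R^2\mid y>f(x)\}$ with $f\in\mathcal P_t$. The metric VC dimension $\text{m-VCdim}(\mathcal P_t)$, which comes from Haussler's model ([Ha 89]), is the VC dimension of the sets $\{(x,y,z)\in\mathbf R^2\times\mathbf R^+\mid |f(x)-y|\le z\}$.

**Theorem 2** [KW 91] For all $t,t'\ge1$:

1. $3t\le \operatorname{VCdim}(\mathcal P_t)\le 4t-1$.
2. $\operatorname{VCdim}(\mathcal P_{t+t'})\ge \operatorname{VCdim}(\mathcal P_t)+\operatorname{VCdim}(\mathcal P_{t'})$.
3. $\text{m-VCdim}(\mathcal P_t)\ge \operatorname{VCdim}(\mathcal P_t)$.

The same paper shows that the VC dimension is exactly $2t$ when $x$ is restricted to be positive. Any further gain must therefore come from the interplay of the two half-axes.

Schmitt later obtained linear bounds for certain univariate radial basis function networks from versions of Descartes' Rule ([Sch 02]). He also proved the lower bound $nt+1$ for $t$-sparse polynomials in $n$ variables ([Sch 04]). That proof passes through exponential functions, as ours does, but the bound does not improve Theorem 2 in one variable.

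### 2.3 Exponential Sums and Divided Differences

We need the following classical consequence of Rolle's theorem.

**Theorem 3** [PS 76, Part V, Problem 75] Let $\lambda_1,\dots,\lambda_k$ be distinct real numbers, and let $a_j,b_j$ be real numbers, not all zero. Then $\sum_{j=1}^k(a_j+b_ju)e^{\lambda_ju}$ has at most $2k-1$ real zeros, counted with multiplicity.

We also use three standard properties of the divided differences $h[z_1,\dots,z_n]$ of a smooth function $h$ (cf. [dB 05]). They depend smoothly on the nodes, which may coincide, and on any parameters on which $h$ depends smoothly. If all $n$ nodes equal $p$, the value is $h^{(n-1)}(p)/(n-1)!$. Finally, if $h[z_1,\dots,z_i]=0$ for $i=1,\dots,n$, then Newton's interpolation formula gives

$$h(u)=h[z_1,\dots,z_n,u]\,\prod_{i=1}^n(u-z_i). \tag{1}$$

## 3 The VC Dimension of Sparse Polynomials

We first replace polynomials by sums with real exponents and study perturbations of such sums. Then we construct the point set and show that it is shattered.

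### 3.1 Notation

A *sum with $k$ terms* is a function

$$B_\theta(u)=\sum_{j=1}^k c_je^{\lambda_ju},\qquad \theta=(c_1,\dots,c_k,\lambda_1,\dots,\lambda_k),$$

with non-zero real coefficients $c_j$ and distinct real exponents $\lambda_j$. These parameter vectors form an open set $\Theta_k\subset\mathbf R^{2k}$. The zero function is the sum with no terms.

A function $h$ *vanishes to order $m$* at $p$ if $h^{(i)}(p)=0$ for $0\le i<m$. Further derivatives may vanish as well.

A *sign vector* on a finite non-empty set $U\subset\mathbf R$ is a map $\tau:U\to\{-1,1\}$, read from left to right. We write $\operatorname{ch}(\tau)$ for the number of pairs of consecutive entries that differ. A function $h$ *has signs $\tau$* on $U$ if $\tau(u)h(u)>0$ for all $u\in U$.

### 3.2 Reduction to Real Exponents

In the next lemma, $E$ and $O$ stand for the even and the odd part of a polynomial, and $s_i$ records the half-axis of the $i$-th point.

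Let $u_i,v_i\in\mathbf R$ and $s_i\in\{-1,1\}$ be given for $d$ indices $i$, with distinct $u_i$. A pair of sums $(E,O)$ *satisfies* the labeling $\sigma\in\{-1,1\}^d$ if, for each $i$, the *residual*

$$R_i=E(u_i)+s_iO(u_i)-v_i$$

fulfils $\sigma_iR_i>0$.

**Lemma 4** If every labeling is satisfied by a pair with at most $t$ terms in total, then $\operatorname{VCdim}(\mathcal P_t)\ge d$.

PROOF: Fix one pair for each labeling. Choose $\Lambda$ such that $\lambda+\Lambda>0$ for each of the finitely many exponents $\lambda$ that occur. For $M\in\mathbf N$, put

$$x_i=s_ie^{u_i/M},\qquad y_i=e^{\Lambda u_i}v_i,\qquad n(\lambda)=2\lfloor M(\lambda+\Lambda)/2\rfloor .$$

Given the pair $(E,O)$ for $\sigma$, replace each term $ce^{\lambda u}$ of $E$ by $cx^{n(\lambda)}$, and each term $ce^{\lambda u}$ of $O$ by $cx^{n(\lambda)+1}$. Adding these monomials gives a polynomial $f_\sigma\in\mathcal P_t$.

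As $M\to\infty$, the difference $f_\sigma(x_i)-y_i$ tends to $e^{\Lambda u_i}R_i$. For large $M$ we therefore have $\sigma_i(f_\sigma(x_i)-y_i)>0$ for all $\sigma$ and $i$. Hence the $d$ points $(x_i,y_i)$ are shattered. □

### 3.3 Prescribing Signs on Clusters

By moving its coefficients and exponents, a sum with $k$ terms can meet $2k$ interpolation conditions.

**Lemma 5** Let $p_1,\dots,p_q$ be distinct real numbers, and let $l_1,\dots,l_q\ge0$ be integers with $\sum_\nu l_\nu\le2k$. Then the map

$$\theta\longmapsto \big(B_\theta^{(i)}(p_\nu)\big)_{1\le\nu\le q,\ 0\le i<l_\nu}$$

has a surjective derivative at every point of $\Theta_k$.

PROOF: After increasing $l_1$, we may assume $\sum_\nu l_\nu=2k$. The derivative of $B_\theta$ in a direction $(\dot c,\dot\lambda)$ is

$$\sum_{j=1}^k(\dot c_j+c_j\dot\lambda_ju)e^{\lambda_ju}.$$

If the direction lies in the kernel, this function has at least $2k$ zeros counted with multiplicity. Theorem 3 and $c_j\neq0$ give $\dot c=\dot\lambda=0$. So the derivative is an injective linear map from $\mathbf R^{2k}$ to itself. □

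Let $h$ vanish to order $m$ at $p$. We call a sign vector $\tau$ *admissible for* $(h,p,m)$ if either

- $\operatorname{ch}(\tau)<m$, or
- $\operatorname{ch}(\tau)=m$, and $h^{(m)}(p)$ is non-zero and has the sign of the last entry of $\tau$.

**Lemma 6** Let $A$ be a sum with $k$ terms, let $\varphi_1,\dots,\varphi_q$ be sums, and let $p_1<\dots<p_q$. Suppose that $A-\varphi_\nu$ vanishes to order $m_\nu\ge0$ at $p_\nu$, where $\sum_\nu m_\nu\le2k$. Then there is $r>0$ with the following property.

For $\nu=1,\dots,q$, let $U_\nu\subset(p_\nu-r,p_\nu+r)$ be finite and non-empty, and let $\tau_\nu$ be a sign vector on $U_\nu$ that is admissible for $(A-\varphi_\nu,p_\nu,m_\nu)$. Then there is a sum $B$ with $k$ terms such that $B-\varphi_\nu$ has signs $\tau_\nu$ on $U_\nu$ for all $\nu$.

PROOF: Let $n_\nu=\operatorname{ch}(\tau_\nu)\le m_\nu$, and let $\kappa_\nu$ be the last entry of $\tau_\nu$. There are finitely many possibilities for these data, so it suffices to find $r$ when they are fixed. Write $A=B_{\theta_0}$ and $h_{\nu,\theta}=B_\theta-\varphi_\nu$.

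First we find $\theta_1\in\Theta_k$ such that, for every $\nu$,

$$h_{\nu,\theta_1}\text{ vanishes to order }n_\nu\text{ at }p_\nu,\qquad \kappa_\nu\, h_{\nu,\theta_1}^{(n_\nu)}(p_\nu)>0. \tag{2}$$

Put $l_\nu=\min\{n_\nu+1,m_\nu\}$, and consider the map $\theta\mapsto (h^{(i)}_{\nu,\theta}(p_\nu))_{\nu,\ i<l_\nu}$. It is zero at $\theta_0$. By Lemma 5, it maps every neighborhood of $\theta_0$ onto a neighborhood of zero.

Hence there is $\theta_1$, arbitrarily close to $\theta_0$, at which the coordinates with $i<n_\nu$ are zero and the coordinates with $i=n_\nu$ have sign $\kappa_\nu$. This gives (2) whenever $n_\nu<m_\nu$. If $n_\nu=m_\nu$, the inequality in (2) holds at $\theta_0$ by admissibility, and so it holds at $\theta_1$ by continuity.

Next we split the multiple zeros. For a vector of nodes $z=(z_{\nu,i})_{\nu,\ 1\le i\le n_\nu}$, put

$$\Psi(\theta,z)=\big(h_{\nu,\theta}[z_{\nu,1},\dots,z_{\nu,i}]\big)_{\nu,\ 1\le i\le n_\nu}.$$

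Let $z^*$ be given by $z^*_{\nu,i}=p_\nu$. Then $\Psi(\theta_1,z^*)=0$ by (2), and the derivative of $\Psi$ with respect to $\theta$ is surjective there by Lemma 5. The implicit function theorem provides a continuous map $z\mapsto\theta(z)\in\Theta_k$ near $z^*$ with $\theta(z^*)=\theta_1$ and $\Psi(\theta(z),z)=0$. (If there are no nodes, we simply keep $\theta_1$.) By (1),

$$h_{\nu,\theta(z)}(u)=h_{\nu,\theta(z)}[z_{\nu,1},\dots,z_{\nu,n_\nu},u]\ \prod_{i=1}^{n_\nu}(u-z_{\nu,i}).$$

The first factor is continuous in $(z,u)$ and has sign $\kappa_\nu$ at $(z^*,p_\nu)$. Choose $r$ so small that, whenever all nodes are within $r$ of their centers, $\theta(z)$ is defined and this factor has sign $\kappa_\nu$ for $|u-p_\nu|<r$, for every $\nu$.

Given $U_\nu$ and $\tau_\nu$, place one node between each two consecutive points of $U_\nu$ whose signs differ. At $u\in U_\nu$, the sign of $h_{\nu,\theta(z)}(u)$ is $\kappa_\nu(-1)^j$, where $j$ is the number of changes of $\tau_\nu$ to the right of $u$. This equals $\tau_\nu(u)$, so $B=B_{\theta(z)}$ is as required. □

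### 3.4 Approximation by a Shorter Sum

We need a sum with $t$ terms that has a zero of order $t-1$ at one point, while at another point it can be imitated with fewer terms. The shorter sum comes from the Gauss quadrature argument (cf. [Sz 75]), which is closely related to Prony's method and to sparse interpolation ([BeTi 88]). Our weights alternate in sign, so we have to prove that the nodes are real.

**Lemma 7** Let $1\le k\le t-1$ and $F(u)=(1-e^{u-D})^{t-1}$. For all sufficiently large $D$, there is a sum $A$ with $k$ terms such that $A-F$ vanishes to order $2k$ at $0$ and

$$(-1)^{k+1}(A-F)^{(2k)}(0)>0 .$$

PROOF: Put $w=e^{-D}$ and $b_j=(-1)^j\binom{t-1}{j}w^j$. All $O$-terms refer to $w\to0$ with $t$ fixed. For a polynomial $P(z)$, define

$$\mathcal L(P)=\sum_{j=0}^{t-1}b_jP(j).$$

Then $F^{(n)}(0)=\mathcal L(z^n)$ for all $n$.

Let $\omega_0(z)=z(z-1)\cdots(z-k+1)$, and let $\ell_0,\dots,\ell_{k-1}$ be the Lagrange basis for the nodes $0,\dots,k-1$. Since $b_j/b_i=O(w)$ for $j>i$, every fixed polynomial $P$ satisfies

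$$\mathcal L(\ell_iP)/b_i=P(i)+O(w)\qquad(0\le i<k).$$

In particular, the matrix $(\mathcal L(\ell_i\ell_j)/b_i)_{i,j}$ equals $I+O(w)$, and $\mathcal L(\ell_i\omega_0)/b_i=O(w)$. For small $w$ this has two consequences:

(a) The bilinear form $(P,Q)\mapsto\mathcal L(PQ)$ is non-degenerate on the polynomials of degree less than $k$.

(b) There are real numbers $\gamma_j=O(w)$ such that $\omega=\omega_0+\sum_j\gamma_j\ell_j$ satisfies $\mathcal L(\omega Q)=0$ whenever $\deg Q<k$.

The polynomial $\omega$ is real and monic of degree $k$, and it tends to $\omega_0$. For small $w$ it therefore has $k$ distinct real roots $\lambda_1,\dots,\lambda_k$. Let $\tilde\ell_1,\dots,\tilde\ell_k$ be the Lagrange basis for these roots, and put

$$c_j=\mathcal L(\tilde\ell_j),\qquad \mathcal Q(P)=\sum_{j=1}^kc_jP(\lambda_j),\qquad A(u)=\sum_{j=1}^kc_je^{\lambda_ju}.$$

The functionals $\mathcal Q$ and $\mathcal L$ agree in degrees less than $k$. By (b), both vanish on $\omega Q$ for $\deg Q<k$. Division by $\omega$ shows that they agree in all degrees less than $2k$. Since $A^{(n)}(0)=\mathcal Q(z^n)$, the difference $A-F$ vanishes to order $2k$ at $0$.

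If some $c_j$ were zero, then $\mathcal L(\tilde\ell_jQ)=c_jQ(\lambda_j)=0$ for all $Q$ of degree less than $k$, contrary to (a). So $A$ has $k$ terms.

Finally, $\omega\omega_0$ is monic of degree $2k$, and $\mathcal Q(\omega\omega_0)=0$. Hence

$$(A-F)^{(2k)}(0)=-\mathcal L(\omega\omega_0)=-\sum_{j=k}^{t-1}b_j\,\omega(j)\,\omega_0(j)=-b_k\big((k!)^2+O(w)\big).$$

For small $w$ this has sign $(-1)^{k+1}$. □

### 3.5 The Lower Bound

#### 3.5.1 The Point Set

Let $t\ge3$, and put

$$k=\Big\lfloor\frac{t-1}{2}\Big\rfloor,\qquad a=t+2k,\qquad b=2t-k-1,\qquad \alpha=(-1)^{k+1}.$$

Then $1\le k\le t-2$ and $2k\le t-1$. We define $a+b+1=3t+k$ triples $(u_i,s_i,v_i)$, indexed by $-a\le i\le b$. The choices are made in the following order.

*Functions.* Fix $D>0$, $F$ and $A$ as in Lemma 7. Choose $u_0\in(0,D)$ so close to $0$ that $(A-F)(u_0)$ has sign $\alpha$. Put

$$G(u)=g\,(e^u-1)^{t-1},$$

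where $g>0$ is determined by $G(u_0)=F(u_0)$. Both $F$ and $G$ are sums with $t$ terms. The function $F$ vanishes to order $t-1$ at $D$, and $F^{(t-1)}(D)$ has sign $(-1)^{t-1}$. The function $G$ vanishes to order $t-1$ at $0$, and $G^{(t-1)}(0)>0$.

*Clusters.* We shall apply Lemma 6 to the following data.

| | sum | centers $p_\nu$ | functions $\varphi_\nu$ | orders $m_\nu$ |
|---|---|---|---|---|
| (I) | $F$ | $0,\ u_0,\ D$ | $F,\ F,\ 0$ | $m,\ 1,\ m'$ with $m'\le t-1$ and $m+1+m'\le2t$ |
| (II) | $G$ | $0,\ u_0,\ D$ | $0,\ G,\ G$ | $m,\ 1,\ m'$ with $m\le t-1$ and $m+1+m'\le2t$ |
| (III) | $A$ | $0,\ u_0$ | $F,\ F$ | $2k,\ 0$ |

The hypotheses of the lemma hold in each of these finitely many cases. Fix a radius $r<\min\{u_0,D-u_0\}$ that works for all of them. Choose any two sets

$$U_-=\{u_{-a}<\dots<u_{-1}\}\subset(-r,r),\qquad U_+=\{u_1<\dots<u_b\}\subset(D-r,D+r).$$

We call them the left and the right cluster. The point $u_0$ lies strictly between them.

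*Half-axes.* Put $s_{-1}=-\alpha$, $s_0=1$ and $s_1=\alpha$, and let the signs $s_i$ alternate within each cluster.

*Heights.* For a large parameter $K$, let $\rho(u)=e^{K(u_0-u)}$ and

$$v_i=F(u_i)\quad(i\le0),\qquad v_i=s_i\,\rho(u_i)\,G(u_i)\quad(i\ge0).$$

The two formulas agree for $i=0$. As $K\to\infty$, the function $\rho$ tends to $\infty$ on the left cluster and to $0$ on the right cluster, while $\rho(u_0)=1$. Multiplying a sum by $\rho$ or by $1/\rho$ does not change its number of terms.

#### 3.5.2 Three Ways to Satisfy a Labeling

Fix a labeling $\sigma=(\sigma_i)_{-a\le i\le b}$, and let $s\sigma=(s_i\sigma_i)_i$. Let $C_-$ and $C_+$ be the numbers of changes of $\sigma$ within the left and the right cluster. Let $N_-$ and $N_+$ be the corresponding numbers for $s\sigma$. Between two consecutive points of a cluster, exactly one of $\sigma$ and $s\sigma$ changes. Therefore

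$$C_-+N_-=t+2k-1,\qquad C_++N_+=2t-k-2. \tag{3}$$

We call $\sigma$

- *right-simple* if $C_+\le t-2$, or if $C_+=t-1$ and $\sigma_1=1$;
- *left-simple* if $N_-\le t-2$, or if $N_-=t-1$ and $\sigma_{-1}=-\alpha$.

We call $\sigma$ *realizable* if, for all sufficiently large $K$, it is satisfied by a pair $(E,O)$ with at most $t$ terms in total. In the next three proofs, the sums $B$ and $H$ and the constant $c$ are independent of $K$.

We begin with even terms only.

**Lemma 8** The labeling $\sigma$ is realizable if it is right-simple and

$$C_-+2+\min\{C_++1,\ t-1\}\le2t. \tag{4}$$

PROOF: Use (I) with $m=C_-+1$ and $m'=\min\{C_++1,t-1\}$. The restrictions of $\sigma$ to $U_-$ and to $\{u_0\}$ are admissible. So is its restriction to $U_+$ if $C_+\le t-2$. If $C_+=t-1$, then $\sigma_1=1$, and hence $\sigma_b=(-1)^{t-1}$. This is the sign of $F^{(t-1)}(D)$, so the restriction is again admissible.

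Lemma 6 gives a sum $B$ with $t$ terms such that $B-F$ has signs $\sigma$ on $U_-\cup\{u_0\}$, and $B$ has signs $\sigma$ on $U_+$. Take $(E,O)=(B,0)$. For $i\le0$, we have $R_i=(B-F)(u_i)$. For $i>0$, we have $R_i\to B(u_i)$ as $K\to\infty$. □

The second way uses odd terms only.

**Lemma 9** The labeling $\sigma$ is realizable if it is left-simple and

$$\min\{N_-+1,\ t-1\}+N_++2\le2t. \tag{5}$$

PROOF: Use (II) with $m=\min\{N_-+1,t-1\}$ and $m'=N_++1$. The restrictions of $s\sigma$ to $\{u_0\}$ and to $U_+$ are admissible. So is its restriction to $U_-$ if $N_-\le t-2$. If $N_-=t-1$, the last entry of this restriction is $s_{-1}\sigma_{-1}=(-\alpha)^2=1$. This is the sign of $G^{(t-1)}(0)$, so the restriction is again admissible.

Lemma 6 gives a sum $B$ with $t$ terms such that $B$ has signs $s\sigma$ on $U_-$, and $B-G$ has signs $s\sigma$ on $\{u_0\}\cup U_+$. Take $(E,O)=(0,\rho B)$. For $i\ge0$, the residual $R_i=s_i\rho(u_i)(B-G)(u_i)$ has sign $\sigma_i$. For $i<0$, we have $R_i/\rho(u_i)\to s_iB(u_i)$, which also has sign $\sigma_i$. □

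The third way divides the terms between the two parities.

**Lemma 10** The labeling $\sigma$ is realizable if it is neither left-simple nor right-simple.

PROOF: Since $\sigma$ is not left-simple, (3) shows that either $C_-\le2k-1$, or $C_-=2k$ and $\sigma_{-1}=\alpha$. By Lemma 7, the restriction of $\sigma$ to $U_-$ is admissible for $(A-F,0,2k)$. By the choice of $u_0$, the single sign $\alpha$ is admissible for $(A-F,u_0,0)$. Applying Lemma 6 to (III), we obtain a sum $B$ with $k$ terms such that $B-F$ has signs $\sigma$ on $U_-$ and sign $\alpha$ at $u_0$.

Now consider the sign vector

$$\tau=(-\alpha,\ s_1\sigma_1,\ \dots,\ s_b\sigma_b)$$

on $\{u_0\}\cup U_+$. Since $\sigma$ is not right-simple, (3) shows that either $N_+\le t-k-2$, or $N_+=t-k-1$ and $\sigma_1=-1$. In the second case $s_1\sigma_1=-\alpha$, so the first two entries of $\tau$ agree. In both cases $\operatorname{ch}(\tau)\le t-k-1$.

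Choose a point $z_j$ in each gap where $\tau$ changes. With the appropriate overall sign, the function

$$H(u)=\pm\prod_j(e^u-e^{z_j})$$

has signs $\tau$. It is a sum with at most $t-k$ terms.

The numbers $(B-F)(u_0)$ and $H(u_0)$ have opposite signs. We can therefore choose $c>0$ such that $(B-F)(u_0)+cH(u_0)$ has sign $\sigma_0$.

Take $(E,O)=(B,\,cH/\rho)$, a pair with at most $t$ terms. Then $R_0$ has sign $\sigma_0$ for every $K$. As $K\to\infty$,

$$R_i\to(B-F)(u_i)\quad(i<0),\qquad \rho(u_i)R_i\to c\,s_iH(u_i)\quad(i>0).$$

Each of these limits has sign $\sigma_i$. □

#### 3.5.3 Covering All Labelings

It remains to check that one of the three lemmas always applies.

**Lemma 11** Every labeling is realizable.

PROOF: We distinguish two cases.

1. Suppose that $\sigma$ is not left-simple. If it is not right-simple either, Lemma 10 applies. Otherwise we use $N_-\ge t-1$, which by (3) gives $C_-\le2k\le t-1$. The left side of (4) is then at most $(t-1)+2+(t-1)=2t$, and Lemma 8 applies.

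2. Suppose that $\sigma$ is left-simple. If (5) holds, Lemma 9 applies. If (5) fails, then
$$N_+\ge t\qquad\text{and}\qquad N_-+N_+\ge2t-2 .$$
By (3), the first inequality gives $C_+\le t-k-2$, so $\sigma$ is right-simple. The second gives
$$C_-+C_+\le(3t+k-3)-(2t-2)=t+k-1 .$$
The left side of (4) is then at most $C_-+C_++3\le t+k+2\le2t$, and Lemma 8 applies. □

This yields our main result.

**Theorem 12** For every $t\ge1$,

$$\operatorname{VCdim}(\mathcal P_t)\ \ge\ \Big\lfloor\frac{7t-1}{2}\Big\rfloor .$$

PROOF: For $t=1,2$ the bound equals $3t$ and is part of Theorem 2. Let $t\ge3$. There are finitely many labelings, so by Lemma 11 a single value of $K$ serves for all of them. Lemma 4 gives $\operatorname{VCdim}(\mathcal P_t)\ge3t+k=\lfloor(7t-1)/2\rfloor$. □

The first new case is that of trinomials, whose VC dimension is now known to be $10$ or $11$.

### 3.6 Related Results

**Corollary 13**

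1. The limit of $\operatorname{VCdim}(\mathcal P_t)/t$ exists and lies in $[7/2,\,4]$.
2. $\text{m-VCdim}(\mathcal P_t)\ge\lfloor(7t-1)/2\rfloor$.
3. For $0<\epsilon\le1/8$ and $0<\delta\le1/100$, every $(\epsilon,\delta)$-learning function for $\mathcal P_t$ needs at least $\lfloor(7t-3)/2\rfloor/(32\epsilon)$ examples.

PROOF: The sequence $\operatorname{VCdim}(\mathcal P_t)$ is superadditive by Theorem 2, so the limit exists by Fekete's lemma. All the bounds follow by combining Theorem 12 with Theorems 1 and 2. □

Real coefficients are not essential.

**Corollary 14** The $t$-sparse polynomials with integer coefficients shatter a subset of $\mathbf Z^2$ of size $\lfloor(7t-1)/2\rfloor$.

PROOF: Take a shattered set of this size and one polynomial $f_\sigma$ for each labeling. After lowering the points slightly, we may assume that none of them lies on the graph of any $f_\sigma$. Shattering is then expressed by finitely many strict inequalities. These survive a small perturbation that makes all coordinates and all non-zero coefficients rational.

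Let $q$ be a positive common denominator of the $x_i$. Replace $(x_i,y_i)$ by $(qx_i,Qy_i)$ and $f_\sigma(x)$ by $Qf_\sigma(x/q)$, where the positive integer $Q$ clears all remaining denominators. □

## 4 Open Problems and Further Research

Three questions are left open by this work.

**The Exact Constant**

The limit in Corollary 13 is still unknown, and we do not claim that it equals $7/2$. Lemma 6 allows any number of clusters, whereas our construction uses two. Moreover, the exponents of the sum $H$ in Lemma 10 are not used to meet any interpolation condition. The smallest undecided case is $t=2$, where the VC dimension is $6$ or $7$.

**Bounded Degree**

For $t$-sparse polynomials of degree less than $n$, Karpinski and Werther proved the lower bound $\min\{n,3t\}$. Theorem 12 improves it when $t\ge3$ and $n$ is large enough in terms of $t$, but our proof gives no estimate for this $n$. Does degree $O(t)$ suffice to shatter $(3+\gamma)t$ points for some fixed $\gamma>0$ and all large $t$?

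**Sparse Rational Functions**

For quotients of two $t$-sparse polynomials, the upper bound in [KW 91] is quadratic in $t$. These quotients include $\mathcal P_t$, so Theorem 12 applies to them. We do not know whether their VC dimension grows faster than linearly.
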